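# A SEMISMOOTH NEWTON-TYPE METHOD WITH DIMENSION-FREE ITERATION BOUNDS FOR REGULAR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semismooth Newton method of Kanzow and Kleinmichel converges quadratically to an R-regular solution, but the onset of this rate depends on how close the solution is to being degenerate. We add $m\ge1$ pivot steps to each iteration, each costing $O(n^2)$ operations and two function values. Near an R-regular solution, and for a Lipschitz Jacobian, all but $O(n/m)$ iterations are then quadratic, and the asymptotic order is $m+2$. The neighbourhood and the constants in this count depend on the conditioning, but not on $n$ or on the distance to degeneracy. If the Jacobian is bounded, Lipschitz and uniformly regular on $\mathbb R^n$, and the initial residual is bounded, then $m=n$ gives the relative residual $\varepsilon$ in $O(1+\log\log(1/\varepsilon)/\log(n+1))$ iterations of $O(n^3)$ operations each. On the same class, the worst-case count of the original method is of exact order $1+n\log(1+\log(1/\varepsilon)/n)$.

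**Key Words:** Nonlinear complementarity problems, semismooth Newton method, principal pivoting, global convergence, quadratic convergence, iteration complexity.

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a point with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
Kanzow and Kleinmichel [13] treat it by means of the functions
$$\varphi(u,v):=\sqrt{(u-v)^2+\lambda uv}-u-v,\qquad \lambda\in(0,4).$$
We fix $\lambda$ and put
$$\Phi_i(x):=\varphi(x_i,F_i(x)),\qquad r(x):=\|\Phi(x)\|,\qquad \Psi(x):=\tfrac12r(x)^2 .$$
The solutions are the zeros of $\Phi$, and $\Psi$ is continuously differentiable. The method of [13], which extends that of [8], applies Newton's method to $\Phi$ with a line search on $\Psi$. By [13, Theorem 4.2], its accumulation points are stationary, and an isolated one is the limit of the sequence. At an R-regular solution $x^*$ the convergence is superlinear, and it is quadratic if $F'$ is locally Lipschitz.

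The last statement is asymptotic. The usual estimate takes effect once the error is smaller than every positive *margin* $s_i:=x_i^*+F_i(x^*)$. Margins can be arbitrarily small in perfectly conditioned problems. The theorem therefore gives no uniform bound on the number of iterations.

This paper supplies such bounds. We append to each iteration $m$ cheap pivot steps that reuse the current Jacobian; $m=0$ is the original method. For $m\ge1$, Theorem 4.3 gives fast convergence near an R-regular solution, with constants independent of $n$ and of the margins.

Suppose further that $F'$ is bounded, Lipschitz and uniformly regular (Assumption G in Section 4). This covers strongly monotone maps and uniform $P$-functions with bounded Lipschitz Jacobian, as well as all linear problems with a $P$-matrix. Let $\Lambda:=\ln(1/\varepsilon)\ge1$. Fix the constants in that assumption, a bound on the initial residual, and the parameters $\lambda,\beta,\sigma,\rho,p$ of the original method. The number of iterations needed to reduce $r$ by the factor $\varepsilon$ is then as follows.

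| method | iterations | operations per iteration |
|---|---|---|
| $m=0$, i.e. [13] | $\Theta(n\log(1+\Lambda/n))$ in the worst case | $O(n^3)$ |
| $m=1$ | $O(n+\log\Lambda)$ | $O(n^3)$ |
| $m=n$ | $O(1+\log\Lambda/\log(n+1))$ | $O(n^3)$ |

An iteration uses one Jacobian and $O(m+1)$ values of $F$. For $\Lambda=n^2$, the original method may need on the order of $n\log n$ iterations, whereas $m=n$ needs a bounded number. We also show that the isolatedness assumption in [13] can be dropped when $F$ is subanalytic.

Much of the work after [13] weakens the regularity assumption in the asymptotic theory; see [7, 9, 10]. We keep R-regularity and strengthen the conclusion. The closest global estimate known to us is the $O(\log(1/\varepsilon))$ bound of Ueda and Yamashita [20] for a Levenberg–Marquardt method and uniform $P$-functions. The semismooth Newton methods in [2, 3] have global rates for minimization problems, but their superlinear rates are asymptotic. Roubal [17] gives a semilocal quadratic estimate, whose threshold involves the smallest residual of a basic point that is not a solution. Josephy's method [12] is insensitive to the margins, but solves a linear complementarity problem in each iteration.

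Several of our ingredients are borrowed. Combining Newton steps for the minimum function with a smooth merit function is done in [9]. Reusing a Jacobian goes back to Shamanskii [19] and Brent [5]. Counting indices that are settled for good once the residual is small underlies the analysis of policy iteration in [11, 18, 21]. For affine problems, Radons [16] solves certain absolute value equations at the cost of Gaussian elimination. Chen and Xia [6] prove linear flip bounds for a greedy rule on classes of such equations and relate it to principal pivoting. Our pivot rule is of the same greedy type, but it reads the signs at a separate descent iterate. This lets it work for nonlinear, nonmonotone problems under a local assumption.

Sections 2 and 3 contain the estimates for $\Phi$ and $\Psi$. The algorithm and its convergence theory follow in Section 4. Section 5 determines the worst case of the original method, and Section 6 closes with some remarks.

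*Notation.* Norms are Euclidean or spectral, $I$ is the identity matrix, and $\partial$ is Clarke's generalized derivative. The set $\mathcal D$ consists of the diagonal matrices with diagonal entries in $[0,1]$. For an index set $J$, the matrix $D_J\in\mathcal D$ has ones on $J$ and zeros elsewhere, and $s_J$ is the corresponding subvector of $s$. We write $z(x):=x-F(x)$ and $r_k:=r(x^k)$. Operations are counted in exact real arithmetic, including roots and powers.

## 2 Properties of the Equation Operator

We first collect some facts about $\varphi$. From [13, Lemma 3.6 and its proof] we take
$$(1-\lambda/4)\,|\min\{u,v\}|\le|\varphi(u,v)|\le4\,|\min\{u,v\}| . \tag{1}$$

**Lemma 2.1** *Let $(a,b)\in\partial\varphi(u,v)$. Then:*

*(a) $-2\le a,b\le0$, $\;a+b\le\sqrt\lambda-2$, and $\varphi(u,v)=au+bv$.*

*(b) There is a constant $C_\lambda$ such that, for all $s>0$,*
$$|a|\le C_\lambda\|(u-s,v)\|^2/s^2,\qquad |b|\le C_\lambda\|(u,v-s)\|^2/s^2 .$$

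**Proof.** Let $f:=\varphi+u+v$. Since $f^2=\frac\lambda4(u+v)^2+(1-\frac\lambda4)(u-v)^2$, the function $f$ is a norm and $|u+v|\le2f/\sqrt\lambda$. Away from the origin,
$$f_u^2=1-\frac{\lambda(4-\lambda)v^2}{4f^2},\qquad f_u+f_v=\frac{\lambda(u+v)}{2f}, \tag{2}$$
and a symmetric formula holds for $f_v^2$. These identities and Euler's identity give (a). The inequalities extend to the origin by taking convex hulls.

In (b) we may take $s=1$ by homogeneity. Near $(1,0)$ we have $f_u>0$ and $f\ge\frac12$, so $|a|=1-f_u\le1-f_u^2\le4v^2$. Elsewhere $|a|\le2$ suffices. The bound on $b$ is symmetric. □

For a point $y$ and a matrix $A$, let $\mathcal H(y,A)$ be the set of matrices
$$H=D_a+D_bA,\qquad D_a=\operatorname{diag}(a_i),\quad D_b=\operatorname{diag}(b_i),\quad (a_i,b_i)\in\partial\varphi(y_i,F_i(y)).$$
By the chain rule, $\partial\Phi(x)\subseteq\mathcal H(x,F'(x))$. Lemma 2.1 gives $\Phi(y)=D_ay+D_bF(y)$ and
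$$H=(D_a+D_b)(I-D+DA),\qquad D:=D_b(D_a+D_b)^{-1}\in\mathcal D . \tag{3}$$

Now let $x^*$ be a solution. Put $w^*:=F(x^*)$, $M:=F'(x^*)$, $s:=x^*+w^*$, $z^*:=z(x^*)$ and
$$\alpha:=\{i\mid x_i^*>0\},\qquad \gamma:=\{i\mid w_i^*>0\}.$$
Thus $z_i^*=s_i$ on $\alpha$, $z_i^*=-s_i$ on $\gamma$, and $s_i=0$ otherwise. The solution is *R-regular* if $M_{\alpha\alpha}$ is nonsingular and its Schur complement in the principal submatrix with indices outside $\gamma$ is a $P$-matrix.

We need a quantitative form of this condition. For $D\in\mathcal D$, define the set of *wrong* indices
$$W(D):=\{i\in\alpha\mid D_{ii}\ne1\}\cup\{i\in\gamma\mid D_{ii}\ne0\},$$
and write $W(J):=W(D_J)$.

**Definition 2.2** Let $\kappa\ge1$ and $\Delta\in(0,\infty]$. The solution $x^*$ is *$(\kappa,\Delta)$-regular* if
$$\|(I-D+DM)^{-1}\|\le\kappa\quad\text{for all }D\in\mathcal D\text{ with }\|s_{W(D)}\|\le\Delta .$$

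The next result shows that $\kappa$ and $\Delta$ need not deteriorate when margins tend to zero.

**Proposition 2.3** *(a) If $x^*$ is R-regular, there are $\kappa,\Delta,\eta>0$ with the following property. Every solution $\tilde x$ of a problem NCP($\tilde F$) with*
$$\|\tilde x-x^*\|+\|\tilde F(\tilde x)-w^*\|+\|\tilde F'(\tilde x)-M\|\le\eta$$
*is $(\kappa,\Delta)$-regular. In particular, so is $x^*$.*

*(b) If $\mu>0$ and $\sum_i\max\{h_i(Ah)_i,0\}\ge\mu\|h\|^2$ for all $h$, then $\|(I-D+DA)^{-1}\|\le(1+\|A\|)/\mu$ for all $D\in\mathcal D$.*

**Proof.** (a) Let $W(D)=\emptyset$ and $(I-D+DM)h=0$. Then $h_\gamma=0$. Eliminating $h_\alpha$ leaves a system with matrix $I-D'+D'P$, where $D'$ is a diagonal block of $D$ and $P$ is the Schur complement. This matrix is nonsingular because $P$ is a $P$-matrix [13, Proposition 2.7]. By compactness, the inverses for all such $D$ have a common bound $\kappa/2\ge1$.

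Let $3\Delta$ be the least positive margin of $x^*$, or $1$ if there is none, and let $\eta:=\min\{\Delta,1/\kappa\}$. The indices in $\alpha$ and $\gamma$ keep their type at $\tilde x$, with margins above $\Delta$. Hence every $D$ that Definition 2.2 admits at $\tilde x$ has $W(D)=\emptyset$ at $x^*$. The Banach perturbation lemma gives the bound $\kappa$.

(b) Let $g:=(I-D+DA)h$. Since $g_i$ lies between $h_i$ and $(Ah)_i$, we have $h_i(Ah)_i\le|g_i|(|h_i|+|(Ah)_i|)$. Summation gives $\mu\|h\|^2\le(1+\|A\|)\|g\|\|h\|$. □

The hypothesis of (b) holds for the Jacobians of a strongly monotone map or a uniform $P$-function with modulus $\mu$. It also holds for every $P$-matrix with some $\mu$.

For the rest of this section and the next, let $x^*$ be $(\kappa,\Delta)$-regular, let $L\ge\|M\|$, and put
$$\omega(t):=\max\{\|F'(x)-M\|\mid\|x-x^*\|\le t\}.$$
A constant is called *structural* if it depends only on $\kappa$, $L$, $\lambda$ and the line search parameters $\beta\in(0,1)$, $\sigma\in(0,\frac12)$.

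The structural constant $c\in(0,1)$ will be decreased finitely many times. The letters $C,C_1,K\ge1$ and $\theta\in(0,1)$ denote structural constants that do not depend on $c$; the value of $C$ may change from line to line. Choose a finite $\delta>0$ with
$$\delta\le c\Delta,\qquad\omega(\delta)\le c, \tag{4}$$
and set
$$U:=\{y\mid\|y-x^*\|\le\delta\},\qquad V:=\{y\in U\mid r(y)\le c\delta\}.$$

**Lemma 2.4** *Let $c$ be small enough, $x,y\in U$, and $A:=F'(x)$. Then:*

*(a) $\|(I-D+DA)^{-1}\|\le2\kappa$ for all $D\in\mathcal D$ with $\|s_{W(D)}\|\le\Delta$.*

*(b) $\|y-x^*\|\le C_1r(y)$, $\;r(y)\le(2L+4)\|y-x^*\|$, and $\|z(y)-z^*\|\le Cr(y)$.*

*(c) $\|H\|\le C$ and $\|H^{-1}\|\le C$ for all $H\in\mathcal H(y,A)$.*

**Proof.** Part (a) holds as soon as $c\kappa\le\frac12$. Put $e_i:=|y_i-x_i^*|+|F_i(y)-w_i^*|$, so that $\|e\|\le(L+2)\|y-x^*\|$.

(b) The number $\min\{y_i,F_i(y)\}$ lies between $y_i-x_i^*$ and $F_i(y)-w_i^*$. Hence
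$$\min\{y,F(y)\}=(I-D)(y-x^*)+D(F(y)-w^*)$$
for some $D\in\mathcal D$. If $s_i>e_i$, we may take $D_{ii}=1$ for $i\in\alpha$ and $D_{ii}=0$ for $i\in\gamma$. Thus $\|s_{W(D)}\|\le\|e\|\le\Delta$ for small $c$, and
$$\|y-x^*\|\le\kappa\bigl(\|\min\{y,F(y)\}\|+c\|y-x^*\|\bigr).$$
Together with (1), this proves the first estimate. The other two follow from $r(y)\le2\|e\|$ and $\|z(y)-z^*\|\le\|e\|$.

(c) Take $D$ from (3) and let $\eta>0$. For each $i$ with $e_i\le\eta s_i$, reset $D_{ii}$ to $1$ if $i\in\alpha$ and to $0$ if $i\in\gamma$. Call the result $D'$. By Lemma 2.1,
$$\|D-D'\|\le C_\lambda\eta^2/(2-\sqrt\lambda).$$
Fix a structural $\eta$ for which this is at most $1/(4\kappa(L+2))$. For small $c$ we have $\|s_{W(D')}\|\le\|e\|/\eta\le\Delta$. Part (a) and the Banach lemma give $\|(I-D+DA)^{-1}\|\le4\kappa$. Now use (3) and Lemma 2.1(a). □

By (b), the set $V$ contains the ball of radius $c\delta/(2L+4)$ about $x^*$. Moreover, for any given structural $C$ and small enough $c$, all points within distance $Cr(y)$ of a point $y\in V$ lie in $U$. We use this fact without further comment.

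Besides the Newton step for $\Phi$, we need a Newton step for the equations $F_i=0$ $(i\in J)$, $y_i=0$ $(i\notin J)$, taken with a fixed matrix $A$:
$$B_J:=I-D_J+D_JA,\qquad y^N:=y-B_J^{-1}\bigl((I-D_J)y+D_JF(y)\bigr). \tag{5}$$

**Lemma 2.5** *Let $c$ be small enough and $x,y\in V$ with $0<r(y)\le r(x)$. Put $A:=F'(x)$ and $\omega_x:=\omega(C_1r(x))\le c$.*

*(a) If $H\in\mathcal H(x,A)$ and $Hd=-\Phi(x)$, then $\|d\|\le Cr(x)$ and*
$$\frac{r(x+d)}{r(x)}\le C\Bigl(\omega_x+\sum_{i:\,s_i>0}\min\Bigl\{\frac{s_i}{r(x)},\frac{r(x)}{s_i}\Bigr\}\Bigr).$$

*(b) If $\|s_{W(J)}\|\le\Delta$, then $B_J$ is nonsingular and*
$$\|y^N-x^*\|\le C\bigl(\|s_{W(J)}\|+\omega_xr(y)\bigr).$$

**Proof.** Let $R(y):=A(y-x^*)-F(y)+w^*$. By Lemma 2.4(b), $\|R(y)\|\le2C_1\omega_xr(y)$, and the same holds with $x$ in place of $y$.

(a) Lemma 2.4(c) gives $\|d\|\le Cr(x)$, so $x+d\in U$. From $\Phi(x)=D_ax+D_bF(x)$ we obtain
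$$H(x+d-x^*)=-D_ax^*-D_bw^*+D_bR(x).$$
By Lemmas 2.1 and 2.4(b), the $i$th component of $D_ax^*+D_bw^*$ is at most $C\min\{s_i,r(x)^2/s_i\}$ in modulus. It vanishes if $s_i=0$. Now apply Lemma 2.4(b) and (c).

(b) We have
$$B_J(y^N-x^*)=-(I-D_J)x^*-D_Jw^*+D_JR(y),$$
and $\|(I-D_J)x^*+D_Jw^*\|=\|s_{W(J)}\|$. Apply Lemma 2.4(a). □

## 3 Properties of the Merit Function

We now show that descent steps reduce $r$ by a structural factor. For $H\in\mathcal H(y,A)$, the vector $g:=H^T\Phi(y)$ does not depend on the choice of $H$, because $\Phi_i(y)=0$ wherever $(a_i,b_i)$ is not unique. It equals $\nabla\Psi(y)$ if $A=F'(y)$. Put $\ell:=10+4/\sqrt\lambda$.

**Lemma 3.1** *For all $y,h$ and $A$, with $w:=F(y+h)-F(y)$,*
$$\Psi(y+h)\le\Psi(y)+g^Th+2r(y)\|w-Ah\|+\tfrac\ell2\bigl(\|h\|^2+\|w\|^2\bigr).$$

**Proof.** Let $\psi:=\frac12\varphi^2$. Away from the origin, $\nabla^2\psi=\nabla\varphi\nabla\varphi^T+\varphi\nabla^2f$. The quadratic form $f^2$ has eigenvalues $\lambda/2$ and $2-\lambda/2$, so $0\preceq\nabla^2f\preceq(2/f)I$. Also $\varphi\le(1+2/\sqrt\lambda)f$ and $\|\nabla\varphi\|^2\le8$. Hence $\nabla^2\psi\preceq\ell I$.

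This gives the usual quadratic upper bound for $\psi$ on segments that miss the origin, and by continuity on all segments. Sum these bounds over the components and use $\|D_b\Phi(y)\|\le2r(y)$. □

The Armijo rule for a descent direction $d$ at $x$ selects the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\Psi(x+td)\le\Psi(x)+\sigma t\nabla\Psi(x)^Td . \tag{6}$$
We also use a gradient step with a fixed matrix $A$ and no line search:
$$y^G:=y-t^Gg,\qquad t^G:=\frac{\|g\|^2}{\ell(\|g\|^2+\|Ag\|^2)} . \tag{7}$$
If $g=0$, we put $y^G:=y$.

**Lemma 3.2** *There is a structural $\theta$ such that the following holds for small enough $c$. Let $x,y\in V$ have positive residuals, let $A:=F'(x)$, and let $H\in\mathcal H(x,A)$.*

*(a) If $d=-H^{-1}\Phi(x)$ or $d=-\nabla\Psi(x)$, then the Armijo step satisfies $x+td\in V$ and $r(x+td)\le\theta r(x)$.*

*(b) $y^G\in V$ and $r(y^G)\le\theta r(y)$.*

**Proof.** For steps inside $U$ we have $\|w-Ah\|\le2c\|h\|$ and $\|w\|\le(L+1)\|h\|$.

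(a) By Lemma 2.4(c), both directions satisfy
$$\|d\|\le Cr(x),\qquad\nabla\Psi(x)^Td\le-r(x)^2/C . \tag{8}$$
For $t\in[0,1]$, Lemma 3.1 gives
$$\Psi(x+td)\le\Psi(x)+t\nabla\Psi(x)^Td+Ct(c+t)r(x)^2 .$$
For small $c$, condition (6) therefore holds for all $t$ below a structural $\bar t\in(0,1]$. The accepted step is at least $\beta\bar t$, and (6) and (8) give the claim.

(b) We have $r(y)/C\le\|g\|\le Cr(y)$ and $1/C\le t^G\le1$. Also $\|w\|^2\le\|Ah\|^2+Cc\|h\|^2$. Lemma 3.1 with $h=-t^Gg$ yields
$$\Psi(y^G)\le\Psi(y)-\tfrac12t^G\|g\|^2+Cc\,r(y)^2,$$
which proves the claim for small $c$. □

## 4 Algorithm and Convergence

Steps (S.1)–(S.3) below are the iteration of [13]. Step (S.4) maintains a guess $J$ of the set $\alpha$ and changes at most one index at a time.

**Algorithm 4.1** *(Semismooth Newton-type Method with Pivot Steps)*

**(S.0)** *(Initialization)* Fix $\lambda\in(0,4)$, $\rho>0$, $p>2$, $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\tau>0$ and an integer $m\ge0$. Take $x^0\in\mathbb R^n$ and $k:=0$.

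**(S.1)** *(Termination)* Stop if $\nabla\Psi(x^k)=0$.

**(S.2)** *(Direction)* Put $A:=F'(x^k)$ and pick $H_k\in\mathcal H(x^k,A)$. Let $d^k$ solve $H_kd=-\Phi(x^k)$. Use $d^k:=-\nabla\Psi(x^k)$ instead if no solution exists or if $\nabla\Psi(x^k)^Td^k>-\rho\|d^k\|^p$.

**(S.3)** *(Line Search)* Determine $t_k$ by (6). Put $\hat x^k:=x^k+t_kd^k$, $\;y:=\hat x^k$, and $J:=\{i\mid z_i(y)>0\}$.

**(S.4)** *(Pivot Steps)* Repeat the following $m$ times, leaving the loop if $r(y)=0$.

1. Call $i$ *conflicting* if $i\in J$ and $z_i(y)<0$, or if $i\notin J$ and $z_i(y)>0$. If there are such indices, take one with the largest $|z_i(y)|$ and change its membership in $J$.
2. Leave the loop if $B_J$ is singular. Otherwise compute $y^N$ from (5) and $y^G$ from (7).
3. Among the points $y'\in\{y,y^N,y^G\}$ that satisfy
$$\|y'-y\|\le\sqrt\tau\,\bigl(\sqrt{r(y)}-\sqrt{r(y')}\bigr), \tag{9}$$
take one with the smallest residual as the new $y$.

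**(S.5)** *(Update)* Put $x^{k+1}:=y$, increase $k$ by one, and return to (S.1).

A pivot changes one row of $B_J$, so $B_J^{-1}$ can be updated in $O(n^2)$ operations. Apart from the line search, an iteration thus costs one Jacobian, at most $2m$ values of $F$, and $O(n^3+mn^2)$ operations. The parameter $\tau$ plays no role if $m=0$.

Our first result contains [13, Theorem 4.2] as the case $m=0$.

**Theorem 4.2** *Let Algorithm 4.1 generate an infinite sequence $\{x^k\}$ with an accumulation point $x^*$.*

*(a) $x^*$ is a stationary point of $\Psi$.*

*(b) The whole sequence converges to $x^*$ if $x^*$ is an isolated accumulation point. It also does so if $F$ is subanalytic, for example real analytic or semialgebraic.*

*(c) If $x^*$ is an R-regular solution, then $x^k\to x^*$ Q-superlinearly. Eventually $d^k$ is the Newton direction and $t_k=1$. If $F'$ is locally Lipschitz, then*
$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{m+2}).$$

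Part (c) will follow from the next theorem, which is the main result. From now on, a sequence that stops at a solution is continued constantly, and $0^0:=1$.

**Theorem 4.3** *Let $x^*$ be $(\kappa,\Delta)$-regular with $\|F'(x^*)\|\le L$. There are constants $c$, $C$ and $\theta<1$, depending only on $\kappa,L,\lambda,\beta,\sigma$, with the following property. Suppose that*
$$0<\delta\le c\min\{\Delta,\tau\},\qquad\omega(\delta)\le c,$$
*and that some iterate satisfies $\|x^{\bar k}-x^*\|\le\delta$ and $r_{\bar k}\le c\delta$. Then there are integers $\nu_k\in\{0,\dots,m\}$ with*
$$\sum_{k\ge\bar k}\nu_k\le Cn$$
*such that, for all $k\ge\bar k$,*
$$\|x^k-x^*\|\le Cr_k,\qquad r_{k+1}\le r(\hat x^k)\le\theta r_k,\qquad r_{k+1}\le\bigl(C\omega(Cr_k)\bigr)^{m-\nu_k}\,r(\hat x^k).$$
*Moreover, if $m\ge1$ and $\omega(t)\le L_1t$ on $[0,\delta]$, then $r_{k+1}\le CL_1r_k^2$ for all but at most $Cn/m$ indices $k\ge\bar k$.*

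**Proof.** *Step 1: The iterates stay in $V$.* Let $x^k\in V$ with $r_k>0$, and put $\omega_k:=\omega(C_1r_k)$. By Lemma 3.2(a), $\hat x^k\in V$ and $r(\hat x^k)\le\theta r_k$.

Consider a pivot step of iteration $k$ that starts at $y$ and ends at $y^+$. Let $W$ be the set $W(J)$ after the pivot. We claim that $B_J$ is nonsingular, that $y^+\in V$, and that for a structural $K$,
$$\|z(y)-z^*\|\le Kr(y),\qquad r(y^+)\le\theta r(y),\qquad r(y^+)\le K\bigl(\|s_W\|+\omega_kr(y)\bigr). \tag{10}$$

We argue by induction. Let $y^0=\hat x^k,\dots,y^j=y$ be the points of the current loop. They lie in $V$ and satisfy $r(y^l)\le\theta^lr_k$. The first inequality in (10) is Lemma 2.4(b).

Whenever the membership of $i$ in $J$ is set, in (S.3) or by a pivot, it is set according to the sign of some $z_i(y^l)$. The index can then be wrong only if $s_i\le|z_i(y^l)-z_i^*|$. Consequently,
$$\|s_W\|^2\le\sum_{l\le j}\|z(y^l)-z^*\|^2\le\frac{C^2r_k^2}{1-\theta^2}.$$
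For small $c$ this gives $\|s_W\|\le\Delta$. By Lemma 2.5(b), $y^N$ exists and $\|y^N-x^*\|\le Cr_k\le\delta$. Lemmas 2.5(b) and 2.4(b) then give $r(y^N)\le K(\|s_W\|+\omega_kr(y))$.

Every $y'\in U$ with $r(y')\le\theta r(y)$ passes the test (9). Indeed, since $r(y)\le c^2\tau$, for small $c$ we have
$$\|y'-y\|\le2C_1r(y)\le(1-\sqrt\theta)\sqrt{\tau r(y)} .$$
By Lemma 3.2(b), $y^G$ is such a point. The point $y^N$ either is such a point as well, or has a larger residual than $y^G$. Hence $r(y^+)=\min\{r(y^N),r(y^G)\}$, and the claim follows. In particular, $x^{k+1}\in V$.

*Step 2: Slow steps.* Call a pivot step of iteration $k$ *slow* if $\|s_W\|>\omega_kr(y)$, and let $\nu_k$ be the number of slow steps in that iteration. Every other pivot step satisfies $r(y^+)\le2K\omega_kr(y)$. This proves the stated estimates for $r_{k+1}$, and it remains to bound $\sum\nu_k$.

Number all pivot steps from iteration $\bar k$ onwards consecutively by $l=0,1,\dots$. Let $\varrho_l$ and $\varrho_l^+$ be the residuals before and after step $l$, and let $W_l$ be its set $W$. Then
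$$\varrho_{l+1}\le\varrho_l^+\le\theta\varrho_l .$$
We say that step $l$ is *corrective* if, before its pivot, some wrong index has margin greater than $3K\varrho_l$.

*Step 3: There are at most $n$ corrective steps.* By (10), a wrong index with margin above $3K\varrho_l$ is conflicting and has $|z_i(y)|>2K\varrho_l$. The index $i$ selected by the pivot rule therefore also has $|z_i(y)|>2K\varrho_l$. Hence $s_i>K\varrho_l$, and $z_i(y)$ has the sign of $z_i^*$. As $i$ is conflicting, it is wrong before the pivot and not wrong afterwards.

All later points lie in $V$ and have residual at most $\varrho_l$, so $z_i$ keeps its sign. Neither a later pivot nor (S.3) can make $i$ wrong again. Different corrective steps thus select different indices.

*Step 4: The remaining slow steps.* Let step $l$ be slow and not corrective. An index made wrong by its pivot has margin at most $K\varrho_l$. Thus
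$$W_l\subseteq\{i\mid0<s_i\le3K\varrho_l\}.$$
Moreover, $\varrho_l^+\le2K\|s_{W_l}\|$ by (10). With the convention $s_i/0=\infty$, it follows that
$$\sum_{i:\,0<s_i\le3K\varrho_l}\min\bigl\{1,(s_i/\varrho_l^+)^2\bigr\}\ge\frac1{4K^2}. \tag{11}$$

Fix an index $i$ that occurs in one of these sums, and let $l_i$ be the last step with $s_i\le3K\varrho_{l_i}$. For $l<l_i$,
$$\varrho_l^+\ge\varrho_{l+1}\ge\theta^{\,l+1-l_i}\,\frac{s_i}{3K}.$$
Summed over all $l$, the contribution of $i$ to the left side of (11) is therefore at most $1+9K^2/(1-\theta^2)$. Together with Step 3, this gives
$$\sum_{k\ge\bar k}\nu_k\le n+4K^2\Bigl(1+\frac{9K^2}{1-\theta^2}\Bigr)n .$$

Finally, at most $Cn/m$ iterations have $\nu_k=m$. Every other iteration reaches $x^*$ or contains a step that is not slow. It therefore satisfies $r_{k+1}\le2KC_1L_1r_k^2$. □

**Proof of Theorem 4.2.** The test (9) ensures that $r_{k+1}\le r(\hat x^k)<r_k$. An accepted Newton direction satisfies
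$$\nabla\Psi(x^k)^Td^k=-r_k^2,\qquad\rho\|d^k\|^p\le r_k^2. \tag{12}$$

(a) Suppose $\nabla\Psi(x^*)\ne0$, so that also $r(x^*)>0$. Along a subsequence converging to $x^*$, the directions are bounded and their slopes stay below a negative constant. Since $\nabla\Psi$ is uniformly continuous on bounded sets, the corresponding $t_k$ are bounded away from zero. Then $\Psi$ drops by a fixed amount infinitely often, which contradicts $\Psi\ge0$.

(b) For a Newton direction, (6) and (12) give $r_{k+1}^2\le(1-2\sigma t_k)r_k^2$. Since $1-(1-2\sigma t_k)^{1/p}\ge2\sigma t_k/p$,
$$\|\hat x^k-x^k\|\le\frac{p}{2\sigma\rho^{1/p}}\bigl(r_k^{2/p}-r_{k+1}^{2/p}\bigr). \tag{13}$$
For a gradient direction, (6) gives
$$\sigma\|\hat x^k-x^k\|\,\|\nabla\Psi(x^k)\|\le\Psi(x^k)-\Psi(x^{k+1}), \tag{14}$$
where $\|\hat x^k-x^k\|\le\|\nabla\Psi(x^k)\|$. Summing (9) over the loop yields
$$\|x^{k+1}-\hat x^k\|\le\sqrt\tau\,\bigl(\sqrt{r_k}-\sqrt{r_{k+1}}\bigr). \tag{15}$$
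Hence $\|x^{k+1}-x^k\|\to0$. A sequence with this property converges to any isolated accumulation point that it has [14, Lemma 4.10].

Now let $F$, and hence $\Psi$, be subanalytic. The Łojasiewicz inequality [4, Theorem 3.1] provides $\vartheta\in(0,1)$ and $C'>0$ such that
$$|\Psi(x)-\Psi(x^*)|^\vartheta\le C'\|\nabla\Psi(x)\|$$
on a ball about $x^*$. We argue as in [1]. For $x^k$ in this ball, (14) and concavity bound the length of a gradient step by
$$\frac{C'}{\sigma(1-\vartheta)}\Bigl[(\Psi(x^k)-\Psi(x^*))^{1-\vartheta}-(\Psi(x^{k+1})-\Psi(x^*))^{1-\vartheta}\Bigr].$$
Combining this with (13) and (15), we obtain a sequence $E_k\downarrow0$ such that $\|x^{k+1}-x^k\|\le E_k-E_{k+1}$ whenever $x^k$ lies in the ball. For some $k$, the number $\|x^k-x^*\|+E_k$ is smaller than its radius. The iterates then remain in the ball and form a path of finite length, so they converge to $x^*$.

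(c) By Proposition 2.3(a), Theorem 4.3 applies for some $\delta$ and $\bar k$. Thus $x^k\to x^*$, the residual $r_k$ is of the same order as $\|x^k-x^*\|$, and $\nu_k=0$ for large $k$.

By Lemma 2.5(a), the Newton direction satisfies $\|d\|\le Cr_k$ and $r(x^k+d)=o(r_k)$. As $p>2$ and $\sigma<\frac12$, it is eventually accepted with $t_k=1$. If $F'$ is locally Lipschitz, the same lemma gives $r(\hat x^k)=O(r_k^2)$. Theorem 4.3 then gives $r_{k+1}=O(r_k^{m+2})$. □

For a bound that is valid from an arbitrary starting point, we need regularity everywhere.

**Assumption G.** $F'$ is Lipschitz with constant $L_1$, and for all $x\in\mathbb R^n$ and $D\in\mathcal D$,
$$\|F'(x)\|\le L,\qquad\|(I-D+DF'(x))^{-1}\|\le\kappa .$$

By Proposition 2.3(b), one may take $\kappa=(1+L)/\mu$ if $F$ is strongly monotone or a uniform $P$-function with modulus $\mu$.

**Theorem 4.4** *Let Assumption G hold, and let $m\ge1$ and $\tau=r_0>0$. There is a constant $C$, depending only on $\kappa,L,\lambda,\beta,\sigma$ and an upper bound for $L_1r_0$, such that the following holds with $k_0:=C(1+n/m)$.*

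*(a) The iterates converge to a solution, and*
$$r_k\le r_0\,2^{-(m+1)^{k-k_0}}\qquad\text{for all }k\ge k_0 .$$
*Each line search uses at most $C$ values of $F$.*

*(b) If $F(x)=Mx+q$, the algorithm reaches a solution within $k_0$ iterations. For $m=n$ this takes $O(n^3)$ operations, with a constant that does not depend on $n$, $q$ or $x^0$.*

**Proof.** In this proof, constants may also depend on the bound for $L_1r_0$. By (3), $\|H_k^{-1}\|\le\kappa/(2-\sqrt\lambda)$. Hence the algorithm can stop only at a solution, and (8) holds at every iterate. Lemma 3.1 and $\|w-Ah\|\le\frac12L_1\|h\|^2$ give
$$\Psi(x^k+td^k)\le\Psi(x^k)+t\nabla\Psi(x^k)^Td^k+\bigl(L_1r_0+\tfrac\ell2(1+L^2)\bigr)t^2\|d^k\|^2 .$$
As in Lemma 3.2(a), we obtain $t_k\ge1/C$ and $r_{k+1}\le\theta r_k$ for all $k$. By (8) and (15), the iterates converge to a solution $x^*$, and $\|x^k-x^*\|\le C\theta^{k/2}r_0$. This solution is $(\kappa,\infty)$-regular.

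Put $\Gamma:=\max\{L_1,1/r_0\}$, so that $\omega(t)\le\Gamma t$ and $\Gamma r_0\le C$. Theorem 4.3 applies with $\delta=c/\Gamma$ and some $\bar k\le C$. Hence there is a constant $C''\ge1$ for which $\pi_k:=C''\Gamma r_k$ satisfies
$$\pi_{k+1}\le\pi_k^{\,m+1-\nu_k}\qquad(k\ge\bar k).$$
After increasing $\bar k$ by a bounded amount, we may assume $\pi_{\bar k}\le\frac12$. Concavity of the logarithm gives $m+1-\nu_k\ge(m+1)^{1-\nu_k/m}$. Since $\sum\nu_k\le Cn$,
$$\log_2(1/\pi_k)\ge(m+1)^{k-\bar k-Cn/m}.$$
As $r_k\le\pi_kr_0$, part (a) follows.

In (b) we have $L_1=0$ and $\omega\equiv0$. The first iteration $k\ge\bar k$ with $\nu_k<m$ therefore ends at the solution. □

The algorithm does not need to know $\kappa$, $\Delta$, $L$ or $L_1$. With $m=n$, the number of exceptional iterations in Theorem 4.3 and the offset $k_0$ in Theorem 4.4 are bounded independently of $n$ and of the margins.

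## 5 Worst-Case Results for the Original Method

We now let $m=0$ and show that the gain from the pivot steps is real. For $\varepsilon\in(0,1)$, put $\Lambda:=\ln(1/\varepsilon)$, and let $N(\varepsilon)$ be the first $k$ with $r_k\le\varepsilon r_0$.

**Theorem 5.1** *Let Assumption G hold and $m=0$. Then*
$$N(\varepsilon)\le C\bigl(1+n\ln(1+\Lambda/n)\bigr),$$
*where $C$ depends only on $\kappa,L,\lambda,\beta,\sigma,p$ and upper bounds for $L_1r_0$ and $\rho r_0^{p-2}$.*

**Proof.** The first paragraph of the previous proof applies and gives $N(\varepsilon)\le C(1+\Lambda)$. This settles the case $\Lambda\le n$.

Put $s_0:=1/\Gamma$. We discard a bounded number of initial iterations. Afterwards $x^k\in V$, $r_k\le s_0$, and the Newton direction passes the test in (S.2). Let $\xi_k:=\ln(1/r_k)$, and let $\eta_i:=\ln(1/s_i)$ for those $i\in\{0,\dots,n\}$ with $s_i>0$. Let $h_k:=\min_i|\xi_k-\eta_i|$. Lemma 2.5(a) gives
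$$\frac{r(x^k+d^k)}{r_k}\le C\sum_ie^{-|\xi_k-\eta_i|}\le Q_ke^{-h_k/2},\qquad Q_k:=C\sum_ie^{-|\xi_k-\eta_i|/2}.$$
Since $\xi_{k+1}-\xi_k\ge\ln(1/\theta)$, we have $\sum_kQ_k\le Cn$. Hence all but $Cn$ indices satisfy $Q_k\le\sqrt{1-2\sigma}$; call these *ordinary*. For an ordinary index, $t_k=1$ and $\xi_{k+1}\ge\xi_k+h_k/2$.

The points $\eta_i$ cut $[\xi_0,\xi_0+\Lambda]$ into at most $n+2$ intervals, of lengths $\Lambda_j$ say. In each of them, at most $C$ of the $\xi_k$ lie within distance $1$ of an endpoint. The rest of the interval is covered by at most $2\lceil\log_2(1+\Lambda_j)\rceil$ pieces, each having length at most $2^l$ and distance at least $2^l$ from both endpoints, for some $l\ge0$.

An ordinary step from such a piece advances by at least $2^{l-1}$, so the piece contains at most three ordinary $\xi_k$. By Jensen's inequality,
$$N(\varepsilon)\le Cn+C\sum_j\ln(1+\Lambda_j)\le Cn\bigl(1+\ln(1+\Lambda/n)\bigr),$$
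which proves the claim for $\Lambda>n$. □

For the lower bounds, let $S$ be the matrix with ones on the first subdiagonal and zeros elsewhere. Given a positive vector $s$, consider
$$F(x):=(I-\tfrac12S)(x-s),\qquad x^0:=0. \tag{16}$$
This map is strongly monotone, and the solution is $x^*=s$. Since $I-D+DF'=I-\frac12DS$, Assumption G holds with $\kappa=2$, $L=\frac32$ and $L_1=0$. With $e:=s-x$ and $e_0:=0$,
$$F_i(x)=\tfrac12e_{i-1}-e_i,\qquad z_i(x)=s_i-\tfrac12e_{i-1}.$$
The first part of the proof of Lemma 2.4(b) gives $\|e\|\le8r(x)/(4-\lambda)$ for all $x$.

**Theorem 5.2** *Let $m=0$ and fix the other parameters. There is a constant $c_\lambda>0$, depending only on $\lambda$, with the following property. For every $n$ and every $\varepsilon\in(0,1)$, some problem (16), with $\|x^0-x^*\|$ as small as desired, has*
$$N(\varepsilon)\ge c_\lambda\,n\ln(1+\Lambda/n).$$

**Proof.** Put $\chi:=\lambda(4-\lambda)/32$. Fix an integer $j\ge0$ and let $\pi:=\chi^{2^j}$. We shall choose
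$$s_{i+1}\in(\pi s_i/4,\ \pi s_i/2). \tag{17}$$
Then $F_i(0)>0$ for $i\ge2$, and $r_0=2s_1$. Take $s_1$ so small that the Newton direction always passes the test in (S.2). This is possible by (8), because $r_k\le r_0$ and $p>2$.

Call $i$ *dormant* at $x$ if $x_i=0<F_i(x)$, and *active* if $x_i\ge0>F_i(x)$. Suppose every index is of one of these two types. Then $H$ is unique and $\Phi(x)\ge0$. In (3) we have $D_{ii}=0$ for dormant $i$ and $0<D_{ii}<1$ for active $i$.

Since $(I-\frac12DS)^{-1}\ge0$, the Newton direction satisfies $d\ge0$, so no $z_i$ decreases. The Newton point $y:=x+d$ satisfies $D_ay+D_bF(y)=0$, that is,
$$y_i=D_{ii}z_i(y),\qquad F_i(y)=-(1-D_{ii})z_i(y). \tag{18}$$
For any step size in $(0,1]$, an active index therefore stays active, and a dormant index keeps the value $x_i=0$.

The two types can thus be left only if $x_i=F_i(x)=0$ occurs. We exclude this by the choice of $s$. As $H$ is lower triangular, the first $i$ components of the iterates are determined by $s_1,\dots,s_i$ and the step sizes. The step sizes belong to a countable set, so only countably many values of $e_i^k$ can occur. Inductively, we choose $s_{i+1}$ in (17) so that $2s_{i+1}$ is none of these values.

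For an active index put $\zeta_i:=-F_i/z_i\in(0,1]$. At $(x_i,F_i(x))$ we have $f\le z_i$. Hence (2) gives
$$|a_i|=1-f_u\ge\tfrac12(1-f_u^2)\ge4\chi\zeta_i(x)^2 .$$
By (18), $\zeta_i(y)=1-D_{ii}\ge|a_i|/4\ge\chi\zeta_i(x)^2$. As a quotient of affine functions with positive denominator, $\zeta_i$ is monotone on the segment from $x$ to $y$. Therefore
$$\zeta_i(x^{k+1})\ge\chi\,\zeta_i(x^k)^2 .$$

Let $k_i\le\infty$ be the first iteration at which $i$ is active, so $k_1=0$. At that iteration $\zeta_i=1$. It follows that $\zeta_i(x^k)\ge\pi$ for $k_i\le k\le k_i+j$.

Induction on $i$ shows that $e>0$, so $z_i\le s_i$. For an active index, $x_i=(1-\zeta_i)z_i$ then gives $e_i\ge\zeta_is_i$. For a dormant one, $e_i=s_i$. Hence
$$e_i^k\ge\pi s_i>2s_{i+1}\qquad\text{for all }k\le k_i+j ,$$
where the second inequality applies if $i<n$. For these $k$ we have $z_{i+1}(x^k)<0$, so index $i+1$ is dormant. Thus $k_{i+1}\ge k_i+j+1$.

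For $i\le n$ and $k<i(j+1)$ we conclude that $e_i^k\ge\pi s_i\ge(\pi/4)^is_1$, and so
$$r_k\ge\frac{4-\lambda}{16}\Bigl(\frac\pi4\Bigr)^ir_0\ge e^{-\bar C\,i\,2^j}r_0$$
with a constant $\bar C$ that depends only on $\lambda$. In other words, $N(\varepsilon)\ge i(j+1)$ whenever $\bar Ci2^j<\Lambda$.

If $\Lambda>\bar Cn$, take $i=n$ and the largest $j$ with $\bar Cn2^j<\Lambda$. Then $\ln(1+\Lambda/n)\le(j+1)\ln(2+2\bar C)$, and the claim follows. Otherwise take $j=0$ and $i=\lceil\Lambda/\bar C\rceil-1$. Then
$$N(\varepsilon)\ge\max\{1,i\}\ge\frac{\Lambda}{2\bar C}\ge\frac{n\ln(1+\Lambda/n)}{2\bar C}. \qquad\square$$

Kanzow and Kleinmichel [13, Section 6] suggest that a better dynamic choice of $\lambda$ might improve their method. The last result shows that no such choice alone gives a superlinear bound that is uniform in $n$. It also shows that the term $n/m$ in Theorem 4.4 cannot be reduced in order. The mechanism is a slowly moving front, as is familiar from active set methods for obstacle problems; see [15].

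**Proposition 5.3** *Apply Algorithm 4.1 to (16) with $s_i=4^{-i}$ and any $m\ge0$. The parameter $\lambda\in(0,4)$ may be changed arbitrarily between iterations. Then*
$$\|x^k-x^*\|\ge4^{-k(m+1)-1}\qquad\text{whenever }k(m+1)<n .$$

**Proof.** Suppose $y_i=0$ for all $i>l$. For $i\ge l+2$ we then have $y_i=0<F_i(y)$, and hence $\Phi_i(y)=0$, $b_i=0$ and $z_i(y)<0$. The Newton direction and $H^T\Phi(y)$ vanish in these components. No such index enters $J$, and $y_i^N=0$ for $i\notin J$.

By induction, each line search step and each pivot step extends the range of possibly nonzero components by at most one. Hence $x_i^k=0$ for $i=k(m+1)+1$. □

## 6 Concluding Remarks

Under Assumption G, the worst-case iteration count of the method in [13] is of order $1+n\log(1+\log(1/\varepsilon)/n)$. Adding $n$ pivot steps keeps the arithmetic of an iteration at $O(n^3)$ and gives a doubly logarithmic bound whose constant does not depend on the dimension or on the margins. Near a solution, R-regularity alone suffices for the corresponding uniform estimate.

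These results have limits. The constants grow with $\kappa$ and $L$, so Theorem 4.4(b) is not a polynomial bound for general $P$-matrices. The operation counts refer to dense linear algebra, and the choice $m=n$ uses about as many function values as two difference approximations of the Jacobian. Compared with a linearly convergent method whose steps cost $O(n^2)$, arithmetic is saved only when $\log(1/\varepsilon)$ is large relative to $n$, or when an exact solution of a linear problem is wanted. We have not carried out numerical experiments.
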